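\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bK{\mathbb{K}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Information and Filtering in Superposed Semi-martingale Channels: A Central Limit Theorem and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information across a semi-martingale channel equals the loss of the optimal causal filter, but this filter is nonlinear and can seldom be computed. We study what happens to it when many channels are superposed. Take $n$ independent copies of a stationary semi-martingale channel with feedback, having finite power and strictly positive likelihood ratios, and observe only the sum of their outputs. We determine the limits, as $n\to\infty$, of the optimal filter, of the relative entropy rate with respect to the noise, and of the mutual information rate. They are given by orthogonal projections onto the filters that are linear on every finite window. No mixing or Markov assumption is made. Under an additional two-sided variance bound, the limiting filter is a Wiener filter plus a term determined by the tail $\sigma$-algebra, and for Gaussian and Poisson channels the limiting rates are explicit spectral integrals. We also strengthen the monotonicity of Fisher information for i.i.d.\ sums observed in Gaussian or Poisson noise. For the white Gaussian channel without feedback, this shows that the excess error of the best linear filter is non-increasing in $n$ even when the signal-to-noise ratio grows like $\sqrt n$. The square root cannot be improved.
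\end{abstract}

\section{Introduction}

In the white Gaussian channel $dY_t=\sqrt\gamma X_t\,dt+dW_t$, a finite-energy input satisfies Duncan's identity~\cite{Duncan}
\begin{equation}\label{eqn.duncan}
I(X^T;Y^T)=\frac\gamma2\int_0^T\bE\big(X_t-\bE[X_t|Y^t]\big)^2dt ,
\end{equation}
where $\gamma$ is the signal-to-noise ratio (SNR). Kadota, Zakai and Ziv~\cite{KZZ} allowed feedback, and the Poisson channel has a parallel theory~\cite{Kabanov}. Jiao, Venkat and Weissman~\cite{JVW} placed these results in the class of \emph{semi-martingale channels}, in which a message and the past output together modulate the drift and the jump intensities of a L\'evy process. They showed, for bounded encodings, that mutual information is an optimal causal estimation loss and that relative entropy is a cost of mismatch.

These identities express information through a nonlinear filter, which is rarely available in closed form. This paper identifies a general regime in which the filter can be found. The starting point is that the class of~\cite{JVW} is closed under superposition: when the outputs of independent channels are added, so are their characteristics. Pooled spike trains, light from many emitters, and aggregated traffic are observations of this kind. Three lines of earlier work bear on the problem.

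\subsubsection{Spectral formulas}
For stationary jointly Gaussian processes, under regularity conditions, the information rate is~\cite{Pinsker}
\begin{equation}\label{eqn.pinsker}
\frac1{4\pi}\int_\bR\ln\frac{f(\omega)}{f_\alpha(\omega)}\,d\omega ,
\end{equation}
where $f$ is the spectral density of the output and $f_\alpha$ is its spectral density given the message. The formula is often used as an approximation for non-Gaussian data, notably spike trains~\cite{Borst}. Pinsker and Prelov~\cite{PinskerPrelov} justified a Gaussian approximation to first order for weak signals of completely positive entropy. Lindner~\cite{Lindner} pointed out that superposition preserves the normalized spectrum of a point process, so that a superposition of many spike trains is in general not Poisson.

The ordinary central limit theorem (CLT) does not justify (\ref{eqn.pinsker}) for superpositions, because a rate is computed by letting the horizon grow first. For example, take $X_t=\sqrt2\cos(\Omega t+\Theta)$, with $\Omega$ and $\Theta$ independent and uniform on $[1,2]$ and $[0,2\pi]$. A normalized sum of $n$ copies converges in law to a Gaussian process with positive information rate. Yet the sum is described by $2n$ bounded parameters, and its information rate is zero for every $n$.

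\subsubsection{Entropic central limit theorems}
Barron~\cite{Barron} proved the CLT in relative entropy for random variables, and a lattice version appears in~\cite{GK}. Good dependence on the dimension is known under structural assumptions such as log-concavity~\cite{EMZ} or a Poincar\'e inequality~\cite{DimFree}. The output of a semi-martingale channel is infinite-dimensional even on a finite interval. It also has jumps, and feedback may give it arbitrarily long memory.

\subsubsection{Monotonic decrease of non-Gaussianness}
Extending Stam's inequality~\cite{Stam}, Artstein, Ball, Barthe and Naor~\cite{ABBN} showed that the non-Gaussianness of a normalized i.i.d.\ sum is non-increasing in the number of summands. Tulino and Verd\'u~\cite{TV} proved this through estimation theory, and Madiman and Barron~\cite{MB} through a variance drop lemma. Binia~\cite{Binia} studied the rate of decrease using causal estimation. Johnson~\cite{Johnson} strengthened the monotonicity by a factor that depends on the law of the summands.

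Does the optimal filter of a large superposition become linear, and what replaces (\ref{eqn.pinsker}) in general? Our results are the following.
\begin{enumerate}
\item For stationary semi-martingale channels with feedback, finite power and strictly positive likelihood ratios, we find the limits under superposition of the optimal filter, the relative entropy rate and the information rate (Theorem~\ref{thm.clt}).
\item Under an additional two-sided variance bound, we identify the limit as a Wiener filter plus a tail term (Theorem~\ref{thm.wiener}). For Gaussian and Poisson channels, (\ref{eqn.pinsker}) is then exact in the limit, provided that the part of the output determined by the remote past is removed first (Corollary~\ref{cor.spectral}).
\item We strengthen the monotonicity of Fisher information for square-integrable i.i.d.\ sums in Gaussian or Poisson noise, by an amount that depends neither on the law nor on the dimension (Theorem~\ref{thm.stam}).
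\item For the white Gaussian channel without feedback, we deduce that superposing $n$ inputs leaves a nonlinear filter no more advantage than dividing the SNR by $\sqrt n$ does, and that this factor is sharp (Theorem~\ref{thm.sqrt}).
\end{enumerate}

Section~\ref{sec.prelim} sets up the model, and Section~\ref{sec.main} states the results. Section~\ref{sec.proofs} contains the proofs, and Section~\ref{sec.conclusion} discusses what remains open.

\section{Preliminaries}\label{sec.prelim}

\subsection{Stationary semi-martingale channels}

We use the model of~\cite{JVW} on the whole time axis, with the SNR absorbed into the other parameters. All $\sigma$-algebras are completed. Let $\nu$ be a L\'evy measure on $\bR_0=\bR\setminus\{0\}$. The output $Y$ is described by its continuous part $Y^c$ and its jump measure $\mu(dt,dz)$, and $Y_{(a,b]}$ denotes its increments on $(a,b]$. The message $\alpha$ takes values in a standard Borel space. Put
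\begin{equation}
\cF_t=\sigma(Y_{(-\infty,t]}),\qquad \cF_t^\alpha=\sigma(\alpha)\vee\cF_t .
\end{equation}
With respect to $(\cF^\alpha_t)$, we have $dY^c_t=\beta_t\,dt+dW_t$ for a standard Brownian motion $W$, and $\mu$ has compensator $\lambda_{t,z}\,\nu(dz)dt$. The encodings $\beta$ and $\lambda$ are $(\cF_t^\alpha)$-predictable. The channel is \emph{without feedback} if they are functions of $\alpha$ alone. The noise law $P_0$ corresponds to $\beta\equiv0$ and $\lambda\equiv1$.

Let $\bar\nu=\delta_0+\nu$ and $\bK=L^2(\bR,\bar\nu)$, with norm $|\cdot|$. Channels with no Brownian part are included by taking $\bar\nu=\nu$ and omitting $Y^c$ and $\beta$. We collect the encodings in one process:
\begin{equation}
\chi_t(0)=\beta_t,\qquad \chi_t(z)=\lambda_{t,z}-1\quad(z\ne0).
\end{equation}
We write $\|\cdot\|$ for the $L^2(P)$ norm of a real or $\bK$-valued random variable, and also for the $L^2(dt\,d\bar\nu)$ norm of a deterministic function.

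\begin{assumption}\label{ass.main}
The channel satisfies the following conditions.
\begin{enumerate}
\item (Stationarity.) There is a measurable measure-preserving flow that shifts $\chi$ and the increments of $Y$ in time and leaves $\sigma(\alpha)$ invariant.
\item (Finite power.) $\bE|\chi_0|^2<\infty$ and $\bE\chi_0=0$.
\item (Positive likelihood ratios.) For every $T>0$, the conditional law of $Y_{(0,T]}$ given $\cF_0^\alpha$ is almost surely equivalent to its law under $P_0$.
\end{enumerate}
\end{assumption}

The condition $\bE\chi_0=0$ is a normalization, since the means can be absorbed into $\nu$ and a deterministic drift. By Girsanov's theorem, the third condition holds if $\lambda$ is strictly positive on all paths and either there is no feedback or $|\chi_t|$ is bounded uniformly over all paths. Ergodicity is not assumed.

A \emph{kernel} is a deterministic $\varphi\in L^2(dt\,d\bar\nu)$ that vanishes outside a bounded time interval. It defines the linear functional
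\begin{equation}\label{eqn.linear}
Y(\varphi)=\int\varphi_t(0)\,dY^c_t+\iint\varphi_t(z)\big(\mu(dt,dz)-\nu(dz)dt\big)
=M(\varphi)+\int\langle\varphi_t,\chi_t\rangle\,dt .
\end{equation}
Here $M(\varphi)$ is the integral of $\varphi$ against $dW$ and $d\mu-\lambda\,d\nu\,dt$. We have $\|M(\varphi)\|=\|\varphi\|$, so $Y(\varphi)\in L^2(P)$. If $\varphi$ vanishes up to time $a$, then $M(\varphi)$ is orthogonal to $L^2(\cF_a^\alpha)$.

\subsection{Superposition}

Take $n$ independent copies of the channel, each with its own message and its own feedback link. A superscript $(i)$ refers to the $i$th copy. The superposed output and the normalized input are
\begin{equation}
Y^{[n]}=\sum_{i=1}^nY^{(i)},\qquad X_{n,t}=\frac1{\sqrt n}\sum_{i=1}^n\chi_t^{(i)} .
\end{equation}
Let $P_0^{[n]}$ be the law of the sum of $n$ independent noises. For a $\sigma$-algebra $\cB$, let $D_n(T|\cB)$ be the expected relative entropy of the conditional law of $Y^{[n]}_{(0,T]}$ given $\cB$, with respect to $P_0^{[n]}$. We write $D_n(T)$ when $\cB$ is trivial. The rates of interest are
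\begin{equation}\label{eqn.rates}
\bar D_n=\lim_{T\to\infty}\frac{D_n(T)}T,\qquad
\bar I_n=\lim_{T\to\infty}\frac1T\,I\big(\alpha^{(1)},\dots,\alpha^{(n)};Y^{[n]}_{(0,T]}\big).
\end{equation}
The natural loss of~\cite{JVW} is the Bregman divergence of the convex function
\begin{equation}
\Lambda(x)=\tfrac12x(0)^2+\int_{\bR_0}\phi(x(z))\,\nu(dz),\qquad \phi(u)=(1+u)\ln(1+u)-u\quad(u\ge-1).
\end{equation}
It satisfies $0\le\Lambda(x)\le|x|^2$. We need the relative entropy representation of~\cite{JVW} with finite power in place of boundedness.

\begin{lemma}\label{lemma.entropy}
Under Assumption~\ref{ass.main}, for every $\cB\subset\bigvee_i\cF_0^{\alpha,(i)}$,
\begin{equation}
D_n(T|\cB)=\int_0^Tn\,\bE\Lambda\Big(n^{-1/2}\,\bE\big[X_{n,t}\,\big|\,\cB,Y^{[n]}_{(0,t]}\big]\Big)dt .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The copies have no common jumps, so their characteristics add. After its continuous part is divided by $\sqrt n$, the superposition is a channel output with L\'evy measure $n\nu$, drift $X_{n,t}(0)$ and intensity $1+X_{n,t}(z)/\sqrt n$. In the filtration generated by $\cB$ and $Y^{[n]}_{(0,t]}$, the drift and intensity are replaced by their conditional expectations $\hat\beta$ and $\hat\lambda$~\cite[Chap.~4, Sec.~6]{LS}. We may condition on $(0,t]$ or on $(0,t)$, since a fixed time is almost surely not a jump time.

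Equivalence to the noise law is preserved by convolution and by mixing. The likelihood ratio is therefore the stochastic exponential determined by $\hat\beta$ and $\hat\lambda$~\cite[Chap.~III, Sec.~5]{JS}. Its logarithm is
\[
\int_0^T\Big(\tfrac12\hat\beta_t^2+n\!\int\phi(\hat\lambda_{t,z}-1)\nu(dz)\Big)dt
+\int_0^T\hat\beta_t\,d\hat W_t+\int_0^T\!\!\int\ln\hat\lambda\,\big(d\mu^{[n]}-n\hat\lambda\,d\nu\,dt\big),
\]
where $\hat W$ is the innovation Brownian motion. Since $x\ln^2x\le(x-1)^2$, finite power makes the last two terms square-integrable martingales. Take expectations.
\end{IEEEproof}

\subsection{Locally linear filters}

\begin{definition}
For $\ell>0$, let
\begin{equation}
\cH_\ell=\big\{Y(\varphi)+\xi:\ \varphi\text{ a kernel on }(-\ell,0],\ \xi\in L^2(\cF_{-\ell})\big\},\qquad \cH=\bigcap_{\ell>0}\cH_\ell .
\end{equation}
We call the elements of $\cH$ \emph{locally linear}. The spaces $\cH_\ell^\alpha$ and $\cH^\alpha$ are defined in the same way, with $\cF^\alpha_{-\ell}$ in place of $\cF_{-\ell}$.
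\end{definition}

The spaces $\cH_\ell$ decrease in $\ell$, and $\cH\subset\cH^\alpha$. Lemma~\ref{lemma.additive} below shows that all of them are closed in $L^2(P)$. Let $\Pi$ and $\Pi^\alpha$ be the orthogonal projections onto $\cH$ and $\cH^\alpha$. They act on $\bK$-valued variables coordinate by coordinate.

\section{Main results}\label{sec.main}

\subsection{Calculation of the limiting rates}

\begin{theorem}\label{thm.clt}
Under Assumption~\ref{ass.main}, the rates (\ref{eqn.rates}) exist for every $n$, and
\begin{equation}\label{eqn.clt}
\lim_{n\to\infty}\bar D_n=\frac12\|\Pi\chi_0\|^2,\qquad
\lim_{n\to\infty}\bar I_n=\frac12\|\Pi^\alpha\chi_0-\Pi\chi_0\|^2 .
\end{equation}
The optimal causal filter satisfies
\begin{equation}\label{eqn.filter}
\lim_{n\to\infty}\Big\|\,\bE\big[X_{n,0}\,\big|\,Y^{[n]}_{(-\infty,0]}\big]-\frac1{\sqrt n}\sum_{i=1}^n(\Pi\chi_0)^{(i)}\Big\|=0 .
\end{equation}
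The same holds with $\Pi^\alpha$ in place of $\Pi$ if the filter is also given all the messages.
\end{theorem}

Thus a nonlinear filtering problem for $n$ channels reduces, in the limit, to a least-squares problem for one channel. The encodings may couple the continuous part and the jumps in any causal way, and $\nu$ may be infinite. Without feedback we have $\Pi^\alpha\chi_0=\chi_0$. The limiting information rate is then half the mean squared error of the best locally linear filter, so the form of (\ref{eqn.duncan}) reappears even when the channel has jumps.

\subsection{Wiener filter representations}

Let $\cT=\bigcap_t\cF_t$ be the tail $\sigma$-algebra of the output, and define the \emph{regular part} of the output by
\begin{equation}
Y^\circ(\varphi)=Y(\varphi)-\bE[Y(\varphi)|\cT].
\end{equation}
Let $\cL$ be the closed span of the $Y^\circ(\varphi)$ over kernels on $(-\infty,0]$. Define $\cT^\alpha$, $Y^{\circ\alpha}$ and $\cL^\alpha$ in the same way from $(\cF_t^\alpha)$.

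\begin{assumption}\label{ass.var}
There is $c>0$ such that every kernel $\varphi$ on $(0,\infty)$ satisfies
\begin{equation}
\bE\Var\big(Y(\varphi)\,|\,\cF_0^\alpha\big)\ge c\|\varphi\|^2,\qquad
\bE\Var\big(Y(\varphi)\,|\,\cF_0\big)\le c^{-1}\|\varphi\|^2 .
\end{equation}
\end{assumption}

Say that a process $x$ has spectrum bounded by $s$ if $\bE(\int\langle\varphi_t,x_t\rangle dt)^2\le s\|\varphi\|^2$ for all kernels. By (\ref{eqn.linear}) and the triangle inequality, the upper bound holds if $\chi$ has bounded spectrum. Likewise, the lower bound holds if $\chi-\bE[\chi|\alpha]$ has spectrum bounded by some $s<1$, and in particular it holds without feedback. It also holds under arbitrary feedback if the output contains an independent additive L\'evy noise whose characteristics are a positive fraction of those of $P_0$.

\begin{theorem}\label{thm.wiener}
Under Assumptions~\ref{ass.main} and~\ref{ass.var},
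\begin{equation}
\cH=L^2(\cT)\oplus\cL,\qquad \cH^\alpha=L^2(\cT^\alpha)\oplus\cL^\alpha .
\end{equation}
In particular, if $\cT$ is trivial, the approximating sum in (\ref{eqn.filter}) is the causal Wiener filter applied to the superposed output.
\end{theorem}

\subsection{Special cases: white Gaussian channels and Poisson channels}

For these two channels $\bK$ is one-dimensional, and we identify it isometrically with $\bR$. Under Assumption~\ref{ass.var} there are spectral densities $f$ and $f_\alpha$, with values in $[c,c^{-1}]$, such that
\begin{equation}\label{eqn.densities}
\|Y^\circ(\varphi)\|^2=\frac1{2\pi}\int|\hat\varphi|^2f\,d\omega,\qquad
\|Y^{\circ\alpha}(\varphi)\|^2=\frac1{2\pi}\int|\hat\varphi|^2f_\alpha\,d\omega ,
\end{equation}
where $\hat\varphi$ is the Fourier transform. For a point process with trivial tail, $f$ is its power spectrum divided by its mean rate.

\begin{corollary}\label{cor.spectral}
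For a white Gaussian or Poisson channel with feedback that satisfies Assumptions~\ref{ass.main} and~\ref{ass.var},
\begin{align}
\lim_{n\to\infty}\bar D_n&=\frac12\big\|\bE[\chi_0|\cT]\big\|^2+\frac1{4\pi}\int_\bR(f-1-\ln f)\,d\omega,\label{eqn.specD}\\
\lim_{n\to\infty}\bar I_n&=\frac1{4\pi}\int_\bR\ln\frac f{f_\alpha}\,d\omega.\label{eqn.specI}
\end{align}
\end{corollary}

For point processes, (\ref{eqn.specD}) gives the relative entropy rate by which a large superposition fails to be Poisson, which quantifies the observation in~\cite{Lindner}. In the sinusoidal example of the Introduction the input is $\cT$-measurable. There $f=f_\alpha=1$, and (\ref{eqn.specI}) correctly gives zero.

\subsection{A square-root law}

The remaining results are non-asymptotic and do not use stationarity. Let $(L_\tau)_{\tau\ge0}$ be a process in $\bR^d$ with independent coordinates, each a standard Brownian motion or a compensated Poisson process of unit rate. Let $A_1,A_2,\dots$ be i.i.d.\ vectors in $\bR^d$ with finite covariance matrix $C$, independent of $L$. Define
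\begin{equation}
J_{n,\tau}=\frac1\tau\Cov\big(\bE[L_\tau\,|\,A_1+\dots+A_n+L_\tau]\big),\qquad
\Sigma_{n,\tau}=\frac\tau n\big(J_{n,\tau}^{-1}-I\big).
\end{equation}
Comparison with the best linear estimator gives $\tau(\tau I+nC)^{-1}\preceq J_{n,\tau}\preceq I$ in the positive semidefinite order. Hence $0\preceq\Sigma_{n,\tau}\preceq C$, and $\Sigma_{n,\tau}=C$ exactly when the optimal estimator is affine. For Gaussian noise, $J_{n,\tau}/\tau$ is the Fisher information matrix of the observation.

\begin{theorem}\label{thm.stam}
If $1\le m\le n$ and $0<\sigma\le\tau\sqrt{m/n}$, then $\Sigma_{m,\sigma}\preceq\Sigma_{n,\tau}$.
\end{theorem}

For Gaussian noise, the case $\sigma=\tau m/n$ is the monotonicity of Fisher information~\cite{Stam,ABBN,MB}, applied after sharing the noise equally among the summands. The case $m=n$ says that $\Sigma_{m,\sigma}$ increases with $\sigma$, which is a form of the single-crossing property~\cite{GWSV}. The content of the theorem is that the share $m/n$ can be raised to $\sqrt{m/n}$.

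Now let $X$ be a zero-mean process with $\bE\int_0^TX_t^2dt<\infty$, and let $S_n=n^{-1/2}\sum_{i\le n}X^{(i)}$. Superposing $n$ white Gaussian channels without feedback and dividing by $\sqrt n$ gives
\begin{equation}
dY_t=\sqrt\gamma\,S_{n,t}\,dt+dW_t,\qquad 0\le t\le T,
\end{equation}
with $W$ independent of $S_n$. Let $\Delta_n(\gamma)$ be the integrated mean squared error of the best causal linear estimator of $S_n$, minus that of the optimal causal estimator. Let $\delta_n(\gamma)$ be the corresponding difference for noncausal estimators. By~\cite{Weissman}, $\gamma\Delta_n(\gamma)/2$ is the relative entropy between the output and the Gaussian process with the same covariance.

\begin{theorem}\label{thm.sqrt}
If $1\le m\le n$ and $0<\eta\le\gamma\le\eta\sqrt{n/m}$, then
\begin{equation}\label{eqn.sqrt}
\delta_n(\gamma)\le\delta_m(\eta),\qquad \Delta_n(\gamma)\le\Delta_m(\eta).
\end{equation}
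In particular, $\Delta_n(\gamma\sqrt n)$ is non-increasing in $n$, and $\Delta_n(\gamma)\le\Delta_1(\gamma/\sqrt n)$. For every fixed ratio $\gamma/\eta>\sqrt{n/m}$, both inequalities in (\ref{eqn.sqrt}) fail for some bounded input and all small $\eta$.
\end{theorem}

The case $\gamma=\eta$ is the monotonic decrease of non-Gaussianness~\cite{TV}. No constant in Theorem~\ref{thm.sqrt} depends on $T$, so it applies equally to errors per unit time.

\section{Proofs}\label{sec.proofs}

The proof of Theorem~\ref{thm.clt} reveals to the filter the separate past of every copy up to time $-\ell$. On the remaining window, the limit of the filter solves Cauchy's functional equation, which forces it to be linear. An entropy argument then shows that the revealed pasts are of no use as $\ell\to\infty$. The idea of comparing functions of a sum with additive functions comes from Brown~\cite{Brown} and Johnson and Barron~\cite{JB}. Finite-dimensional expansions of conditional expectations given a sum are due to Zabell~\cite{Zabell}. Relative entropy was used to show that filters forget their initial condition in~\cite{COC}.

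In the first three subsections we treat two cases together: $\cA$ is either the trivial $\sigma$-algebra or $\sigma(\alpha)$, and $\cG_t=\cA\vee\cF_t$. We drop the superscript $\alpha$, so that $\cH_\ell$, $\cH$, $\Pi$, $\cT$, $Y^\circ$, $\cL$ and $f$ refer to $(\cG_t)$. We write $\Pi_\ell$ for the projection onto $\cH_\ell$.

\subsection{Additive functionals are linear}

\begin{lemma}\label{lemma.additive}
A variable $g\in L^2(\cG_0)$ belongs to $\cH_\ell$ if and only if $g^{(1)}+g^{(2)}$ is measurable with respect to
\begin{equation}\label{eqn.cauchy}
\cG^{(1)}_{-\ell}\vee\cG^{(2)}_{-\ell}\vee\sigma\big(Y^{[2]}_{(-\ell,0]}\big).
\end{equation}
In particular, $\cH_\ell$ is closed.
\end{lemma}

\begin{IEEEproof}
Necessity holds because $Y^{(1)}(\varphi)+Y^{(2)}(\varphi)$ is a function of the superposed increments. We prove sufficiency in three steps.

\emph{Step 1: reduction to the noise law.} Let $\zeta$ be a random element of a standard Borel space that generates $\cG_{-\ell}$, and write $g=g(\zeta,Y_{(-\ell,0]})$. By Assumption~\ref{ass.main}, the law of $(\zeta,Y_{(-\ell,0]})$ is equivalent to $P_\zeta\times P_0$. Hence, for almost every $(\zeta_1,\zeta_2)$, the functions $g_i=g(\zeta_i,\cdot)$ satisfy
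\begin{equation}\label{eqn.pexider}
g_1(B,N)+g_2(B',N')=k(B+B',N+N')\quad\text{a.s.}
\end{equation}
for some measurable $k$. Here $B,B'$ are Brownian motions, $N,N'$ are Poisson measures on $(-\ell,0]\times\bR_0$ with intensity $\pi=dt\,d\nu$, and all four are independent.

\emph{Step 2: solving the equation.} Let $h\in L^2(-\ell,0)$, and let $\tilde h$ be its primitive. By the Cameron--Martin theorem, (\ref{eqn.pexider}) remains true if $\tilde h$ is added to $B$, and also if it is added to $B'$. The two right sides agree, so
\[
g_1(B+\tilde h,N)-g_1(B,N)=g_2(B'+\tilde h,N')-g_2(B',N')\quad\text{a.s.}
\]
The two sides are independent, so they equal a constant. This constant is additive in $h$. It is also continuous in $h$, because Cameron--Martin shifts act continuously in probability. It therefore equals $\int\varphi_t(0)h_t\,dt$ for some $\varphi_\cdot(0)\in L^2$.

Similarly, Mecke's formula~\cite[Thm.~4.1]{LP} shows that for $\pi$-almost every $x$, equation (\ref{eqn.pexider}) remains true if the point $x$ is added to $N$ or to $N'$. Hence adding $x$ changes both $g_1$ and $g_2$ by the same constant $\varphi(x)$. The function $\varphi$ is measurable by Fubini's theorem.

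Let $U$ be a set with $\pi(U)<\infty$, and consider
\[
g_i(B,N)-\int\varphi_t(0)\,dB_t-\int_U\varphi\,dN .
\]
It is invariant under Cameron--Martin shifts, so by their ergodicity~\cite{Bogachev} it does not depend on $B$. It is invariant under adding a point in $U$, so by induction on the number of points it does not depend on the restriction of $N$ to $U$. It is thus a function of the restriction of $N$ to $U^c$. By independence,
\[
\big|\bE e^{\mathrm i\theta g_1}\big|\le\exp\Big(-\int_U(1-\cos\theta\varphi)\,d\pi\Big).
\]
The left side is at least $1/2$ for $\theta$ near zero. Letting $U$ increase to the whole space and integrating over such $\theta$ gives $\int(\varphi^2\wedge1)\,d\pi<\infty$.

For $R>0$, let $U_R$ be the set of jump points at which $|\varphi|>R$. It has finite $\pi$-measure. The function $\varphi^R$ obtained by setting $\varphi$ to zero on $U_R$ is a kernel. Subtract from $g_i$ the linear functional with kernel $\varphi^R$ and the finite sum $\int_{U_R}\varphi\,dN$. For every $U$ of finite measure, the remainder depends only on the restriction of $N$ to $U^c$. By Kolmogorov's zero--one law it is constant. The same $\varphi$ serves for $g_1$ and $g_2$, so fixing a typical $\zeta_2$ shows that it does not depend on $\zeta_1$. Returning to $P$, we obtain
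\begin{equation}
g=Y(\varphi^R)+g',\qquad g'=\xi+\int_{U_R}\varphi\,d\mu ,
\end{equation}
where $\xi$ is finite and $\cG_{-\ell}$-measurable, and $g'\in L^2(P)$.

\emph{Step 3: square integrability.} By finite power we may fix $R$ so large that $\bE\int_{U_R}\lambda^2d\pi\le10^{-2}$. For $r>0$ let $\psi=(|\varphi|\wedge r)\mathbf 1_{U_R}$. Put $b_0=|\xi|\wedge r$, and let $b_1,b_2,\dots$ be the values of $\psi$ at the finitely many points of $\mu$ in $U_R$. Let $b_*$ be the largest of all the $b_j$, and let $s$ be the sum of the others. Subadditivity of $|\cdot|\wedge r$ gives $b_*\le|g'|+s$. Therefore
\[
\sum_jb_j^2\le b_*^2+b_*s\le b_*|g'|+2b_*s\le\frac12\sum_jb_j^2+\frac12g'^2+\sum_{j\ne j'}b_jb_{j'},
\]
which rearranges to
\begin{equation}\label{eqn.trunc}
3\sum_jb_j^2\le g'^2+2\Big(\sum_jb_j\Big)^2 .
\end{equation}
Let $v=\bE\sum_jb_j^2=\|b_0\|^2+\|\psi\|^2<\infty$. We have $\sum_jb_j=b_0+M(\psi)+\int\psi\lambda\,d\pi$. Here $\|b_0+M(\psi)\|=\sqrt v$, and the last term has norm at most $\sqrt v/10$ by the Cauchy--Schwarz inequality. So (\ref{eqn.trunc}) gives $3v\le\|g'\|^2+2.42\,v$, and hence $v\le2\|g'\|^2$. Letting $r\to\infty$ shows that $\xi\in L^2$ and that $\varphi$ is a kernel. Thus $g\in\cH_\ell$.
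\end{IEEEproof}

For $0<\ell\le\infty$ let $\cW_n^\ell$ be generated by $\cA^{(1)},\dots,\cA^{(n)}$ and $Y^{[n]}_{(-\ell,0]}$. For finite $\ell$ let
\[
\cS_n^\ell=\cW_n^\ell\vee\cG_{-\ell}^{(1)}\vee\dots\vee\cG_{-\ell}^{(n)} .
\]
Then $\cW_n^\ell$ increases to $\cW_n^\infty$, while $\cS_n^\ell$ decreases in $\ell$ and contains $\cW_n^\infty$. For a variable $h$ of one copy, write $[h]_n=n^{-1/2}\sum_{i\le n}h^{(i)}$.

\begin{lemma}\label{lemma.linearize}
For every finite $\ell$ and every centered $h\in L^2(P)$, real or $\bK$-valued,
\[
\lim_{n\to\infty}\big\|\bE\big[[h]_n\,|\,\cS_n^\ell\big]-[\Pi_\ell h]_n\big\|=0 .
\]
\end{lemma}

\begin{IEEEproof}
By dominated convergence over the coordinates, it suffices to treat real $h$. Since $[\Pi_\ell h]_n$ is $\cS_n^\ell$-measurable, we may assume $h\perp\cH_\ell$. The variable $u_n=\bE[[h]_n|\cS_n^\ell]$ is centered and is a symmetric function of the copies. In its Hoeffding decomposition~\cite{Hoeffding}, write the first-order terms as $g_n^{(i)}/\sqrt n$ and the second-order terms as $r_n^{(i,j)}$. Then $g_n\in L^2(\cG_0)$, and orthogonality gives
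\[
\|g_n\|^2+\binom n2\|r_n\|^2\le\|u_n\|^2\le\|h\|^2,\qquad
\|u_n\|^2=\bE\big[[h]_nu_n\big]=\bE[hg_n].
\]
The variable
\[
\sqrt n\;\bE[u_n\,|\,\text{copies $1$ and $2$}]=g_n^{(1)}+g_n^{(2)}+\sqrt n\,r_n^{(1,2)}
\]
is measurable with respect to (\ref{eqn.cauchy}), because $u_n$ depends on these two copies only through that $\sigma$-algebra. Moreover $\sqrt n\,\|r_n\|\to0$. Closed subspaces are weakly closed, so every weak limit point of the bounded sequence $(g_n)$ satisfies the condition of Lemma~\ref{lemma.additive}. It therefore lies in $\cH_\ell$ and is orthogonal to $h$. Hence $\|u_n\|^2=\bE[hg_n]\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm.clt}}

Write $X_n=X_{n,0}=[\chi_0]_n$. For a $\sigma$-algebra $\cS$, put
\[
d_n(\cS)=n\,\bE\Lambda\big(n^{-1/2}\bE[X_n|\cS]\big).
\]
By Jensen's inequality, $d_n(\cS)$ increases with $\cS$.

\emph{Step 1: the loss becomes quadratic.} The function $q(u)=|u|^3/(1+|u|)$ is convex, and
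\[
|\phi(u)-u^2/2|\le\tfrac12\min(u^2,|u|^3)\le q(u),\qquad u\ge-1 .
\]
Applying Jensen's inequality to $q$, we obtain for every $\cS$
\begin{equation}\label{eqn.quad}
\Big|d_n(\cS)-\tfrac12\big\|\bE[X_n|\cS]\big\|^2\Big|\le\epsilon_n:=\int_{\bR_0}\bE\Big[X_n(z)^2\frac{|X_n(z)|}{\sqrt n+|X_n(z)|}\Big]\nu(dz).
\end{equation}
For $\nu$-almost every $z$, the sequence $X_n(z)$ obeys the scalar CLT and has constant variance. So $X_n(z)^2$ is uniformly integrable, and the integrand tends to zero. The integrand is also bounded by $\bE\chi_0(z)^2$. Hence $\epsilon_n\to0$.

\emph{Step 2: the separate pasts are forgotten.} Let $\cA^n=\bigvee_i\cA^{(i)}$ and $\cG_0^n=\bigvee_i\cG_0^{(i)}$. Lemma~\ref{lemma.entropy} and stationarity give
\begin{equation}\label{eqn.two}
D_n(T|\cA^n)=\int_0^Td_n(\cW_n^\ell)\,d\ell,\qquad D_n(T|\cG_0^n)=\int_0^Td_n(\cS_n^\ell)\,d\ell .
\end{equation}
By martingale convergence and Fatou's lemma, $d_n(\cW_n^\ell)\uparrow d_n(\cW_n^\infty)$. Hence
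\begin{equation}\label{eqn.rate}
\lim_{T\to\infty}\frac1TD_n(T|\cA^n)=d_n(\cW_n^\infty).
\end{equation}
The difference of the two quantities in (\ref{eqn.two}) is a conditional mutual information. By data processing and the independence of the copies,
\[
0\le D_n(T|\cG_0^n)-D_n(T|\cA^n)=I\big(Y^{[n]}_{(0,T]};\cG_0^n\,\big|\,\cA^n\big)\le n\,I\big(Y_{(0,T]};\cG_0\,\big|\,\cA\big).
\]
For a single copy, $\cS_1^\ell=\cG_0=\cW_1^\infty$. So (\ref{eqn.two}) and (\ref{eqn.rate}) with $n=1$ show that $I(Y_{(0,T]};\cG_0|\cA)=o(T)$. Dividing by $T$, we conclude that for every fixed $n$,
\begin{equation}\label{eqn.forget}
d_n(\cW_n^\infty)=\inf_{\ell}d_n(\cS_n^\ell).
\end{equation}

\emph{Step 3: the limits.} The variable $[\Pi\chi_0]_n$ is $\cS_n^\ell$-measurable for every $\ell$. Both its squared norm and its inner product with $X_n$ equal $\|\Pi\chi_0\|^2$. Therefore $\|\bE[X_n|\cS_n^\ell]\|\ge\|\Pi\chi_0\|$. Together with (\ref{eqn.quad}) and (\ref{eqn.forget}), this gives
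\[
\tfrac12\|\Pi\chi_0\|^2-\epsilon_n\le d_n(\cW_n^\infty)\le\tfrac12\big\|\bE[X_n|\cS_n^\ell]\big\|^2+\epsilon_n
\]
for every $\ell$. By Lemma~\ref{lemma.linearize}, the right side tends to $\frac12\|\Pi_\ell\chi_0\|^2$ as $n\to\infty$. Projections onto decreasing closed subspaces converge strongly, so $\Pi_\ell\chi_0\to\Pi\chi_0$. Hence
\begin{equation}\label{eqn.limit}
\lim_{n\to\infty}d_n(\cW_n^\infty)=\tfrac12\|\Pi\chi_0\|^2 .
\end{equation}

With $\cA$ trivial, (\ref{eqn.rate}) and (\ref{eqn.limit}) give the claims about $\bar D_n$. The mutual information in (\ref{eqn.rates}) equals $D_n(T|\alpha^{(1)},\dots,\alpha^{(n)})-D_n(T)$. Thus $\bar I_n$ exists, and in the notation of the theorem it tends to $\frac12(\|\Pi^\alpha\chi_0\|^2-\|\Pi\chi_0\|^2)$. Since $\cH\subset\cH^\alpha$, this is the second limit in (\ref{eqn.clt}).

Finally, (\ref{eqn.quad}) and (\ref{eqn.limit}) give $\|\bE[X_n|\cW_n^\infty]\|\to\|\Pi\chi_0\|$. Since $\cW_n^\infty\subset\cS_n^\ell$,
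\[
\big\|\bE[X_n|\cS_n^\ell]-\bE[X_n|\cW_n^\infty]\big\|^2\longrightarrow\|\Pi_\ell\chi_0\|^2-\|\Pi\chi_0\|^2=\|\Pi_\ell\chi_0-\Pi\chi_0\|^2 .
\]
By Lemma~\ref{lemma.linearize} and the triangle inequality,
\[
\limsup_{n\to\infty}\big\|\bE[X_n|\cW_n^\infty]-[\Pi\chi_0]_n\big\|\le2\|\Pi_\ell\chi_0-\Pi\chi_0\| .
\]
Letting $\ell\to\infty$ proves (\ref{eqn.filter}) in both cases. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm.wiener} and Corollary~\ref{cor.spectral}}

Conditioning reduces expected variance, so both bounds of Assumption~\ref{ass.var} hold for $\cG_0$. By reverse martingale convergence, $\|Y^\circ(\varphi)\|^2=\lim_{t\to-\infty}\bE\Var(Y(\varphi)|\cG_t)$. Stationarity then gives, for every kernel,
\begin{equation}\label{eqn.twosided}
c\|\varphi\|^2\le\|Y^\circ(\varphi)\|^2\le c^{-1}\|\varphi\|^2 .
\end{equation}
The spaces $L^2(\cT)$ and $\cL$ are orthogonal, and both lie in every $\cH_\ell$. Conversely, let $g\in\cH$. For each $\ell$ we can write $g=Y^\circ(\varphi_\ell)+\xi_\ell$, with $\varphi_\ell$ a kernel on $(-\ell,0]$ and $\xi_\ell\in L^2(\cG_{-\ell})$. Then
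\[
c\|\varphi_\ell\|^2\le\bE\Var(g|\cG_{-\ell})\le\|g\|^2 .
\]
By (\ref{eqn.twosided}), the variables $Y^\circ(\varphi_\ell)$ are bounded in $L^2$. Along a sequence $\ell\to\infty$ they converge weakly to some $h\in\cL$. The difference $g-h$ is the weak limit of the $\xi_\ell$, so it lies in every $L^2(\cG_t)$ and hence in $L^2(\cT)$. This proves Theorem~\ref{thm.wiener}.

Now let $\bK=\bR$. The quadratic form in (\ref{eqn.twosided}) is bounded and translation invariant. It is therefore given by a Fourier multiplier $f$ with values in $[c,c^{-1}]$, which justifies (\ref{eqn.densities}). By (\ref{eqn.linear}),
\begin{equation}\label{eqn.reg}
Y^\circ(\varphi)=M(\varphi)+\int\varphi_t\chi_t^\circ\,dt,\qquad \chi_t^\circ=\chi_t-\bE[\chi_t|\cT].
\end{equation}
Let $s\in L^1$ be the density of the absolutely continuous part of the spectral measure of $\chi^\circ$. The noise $M$ has spectral density one. The Cauchy--Schwarz inequality for the cross-spectrum gives $|\sqrt f-1|\le\sqrt s$, so $\ln f\in L^2$.

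Let $H^p$ denote the Hardy spaces of causal transfer functions, and choose $u\in H^2$ with $2\operatorname{Re}u=\ln f$. The real part of $u$ is bounded on the half-plane. Hence $|e^{\pm u}-1|\le C'|u|$ and $|e^u-1-u|\le C'|u|^2$ for a constant $C'$. It follows that $e^{\pm u}-1\in H^2$ and $e^u-1-u\in H^1$. In particular, the last function integrates to zero over the frequency axis.

The filter $e^{-u}$ whitens $Y^\circ$. It is bounded and causal, and so is its inverse. Thus
\[
dY^\circ_t=dZ_t+\Big(\int_0^\infty a(r)\,dZ_{t-r}\Big)dt,\qquad \hat a=e^u-1,
\]
where $Z$ has orthogonal increments of unit intensity, and its increments up to time zero span $\cL$. Project $\epsilon^{-1}Y^\circ(\mathbf 1_{(0,\epsilon]})$ onto $\cL$, once using this representation and once using (\ref{eqn.reg}). Measurable stationary processes are mean-square continuous, so we may let $\epsilon\to0$. We find that the projection of $\chi_0$ onto $\cL$ is $\int_0^\infty a(r)\,dZ_{-r}$, whose squared norm is $\frac1{2\pi}\int|e^u-1|^2d\omega$. Since
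\[
f-1-\ln f=|e^u-1|^2+2\operatorname{Re}(e^u-1-u),
\]
Theorem~\ref{thm.wiener} yields
\begin{equation}\label{eqn.projnorm}
\|\Pi\chi_0\|^2=\big\|\bE[\chi_0|\cT]\big\|^2+\frac1{2\pi}\int(f-1-\ln f)\,d\omega .
\end{equation}
This gives (\ref{eqn.specD}).

We now restore the superscript $\alpha$. Let $b_t=\bE[\chi_t|\cT^\alpha]-\bE[\chi_t|\cT]$. Then $Y^\circ(\varphi)=Y^{\circ\alpha}(\varphi)+\int\varphi_tb_t\,dt$, and the two terms are orthogonal. So $b$ has spectral density $f-f_\alpha$, and
\[
\big\|\bE[\chi_0|\cT^\alpha]\big\|^2-\big\|\bE[\chi_0|\cT]\big\|^2=\|b_0\|^2=\frac1{2\pi}\int(f-f_\alpha)\,d\omega .
\]
Subtracting the two versions of (\ref{eqn.projnorm}) gives (\ref{eqn.specI}). \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.stam}}

We combine the variance drop of~\cite{Hoeffding,MB} with an orthogonal polynomial expansion in the noise. The gain comes from removing the term of degree one before averaging.

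Put $p=\sigma/\tau$, $J=J_{m,\sigma}$ and $J'=J_{n,\tau}$. Let $V=A_1+\dots+A_n+L_\tau$ and $\hat L=\bE[L_\tau|V]$. For each $m$-element subset $K$ of $\{1,\dots,n\}$, define
\[
V_K=\sum_{i\in K}A_i+L_\sigma,\qquad w_K=\bE[L_\sigma|V_K]-JL_\sigma .
\]
The cross-covariance of $\bE[L_\sigma|V_K]$ with $L_\sigma$ is $\sigma J$. So $w_K$ is centered, is uncorrelated with $L_\sigma$, and has covariance $\sigma(J-J^2)$.

The difference $V-V_K$ is independent of $(V_K,L_\sigma)$, so $\bE[L_\sigma|V_K]=\bE[L_\sigma|V_K,V]$. Also $\bE[L_\sigma|A_1,\dots,A_n,L_\tau]=pL_\tau$. Together these give $\bE[w_K|V]=p(I-J)\hat L$. Define
\[
\bar w=\binom nm^{-1}\sum_K\bE[w_K\,|\,A_1,\dots,A_n,L_\tau].
\]
We claim that
\begin{equation}\label{eqn.drop}
\bE[\bar w|V]=p(I-J)\hat L,\qquad \bE[\bar wL_\tau^\top]=0,\qquad \Cov(\bar w)\preceq\frac mn\,\sigma(J-J^2).
\end{equation}
The first identity is the tower property. The second holds because $w_K$ is uncorrelated with $L_\sigma$ and independent of $L_\tau-L_\sigma$.

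For the third, fix $b\in\bR^d$. Expand $b^\top w_K$ into orthogonal components indexed by $(j,k)$. Here $j$ is the Hoeffding order in $(A_i)_{i\in K}$, and $k$ is the total degree in the Hermite and Charlier polynomials of the coordinates of $L_\sigma$. Since $w_K$ is symmetric in the $A_i$, averaging over $K$ multiplies the squared norm of a component by $\binom mj/\binom nj\le(m/n)^j$.

Conditioning on $L_\tau$ sends a product of monic orthogonal polynomials of total degree $k$ in $L_\sigma$ to $p^k$ times the corresponding product in $L_\tau$. The squared norms of these two products are in the ratio $\sigma^k:\tau^k$. So conditioning multiplies the squared norm of a component by $p^k$. Both operations keep distinct components orthogonal.

The components $(0,0)$ and $(0,1)$ vanish, because $w_K$ is centered and uncorrelated with $L_\sigma$. Every other component has $j\ge1$ or $k\ge2$. Its squared norm is therefore multiplied by at most $\max(m/n,p^2)=m/n$. This proves (\ref{eqn.drop}).

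Now fix $v\in\bR^d$ and set
\[
F=v^\top J'^{-1}\hat L,\qquad G=v^\top L_\tau+\frac nm\,v^\top J^{-1}\bar w,\qquad
\varrho=\tau|v|^2+\frac nm\,\sigma\,v^\top(J^{-1}-I)v .
\]
Using $\Cov(\hat L)=\tau J'$ and (\ref{eqn.drop}), we find
\[
\bE F^2=\tau v^\top J'^{-1}v,\qquad \bE[FG]=\varrho,\qquad \bE G^2\le\varrho .
\]
The inequality $\bE(F-G)^2\ge0$ now gives $\tau v^\top J'^{-1}v\ge\varrho$. Subtracting $\tau|v|^2$ and dividing by $n$, we obtain $v^\top\Sigma_{n,\tau}v\ge v^\top\Sigma_{m,\sigma}v$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.sqrt}}

First let $X$ be a vector in $\bR^d$ with covariance $C$. Apply Theorem~\ref{thm.stam} with Gaussian noise, $A_i=X^{(i)}$, $\tau=n/\gamma$ and $\sigma=m/\eta$. Its hypothesis is exactly $\gamma\le\eta\sqrt{n/m}$. At SNR $\gamma$, the error covariance of the optimal estimator of $S_n$ is
\[
\frac\tau n(I-J_{n,\tau})=\Sigma_{n,\tau}(I+\gamma\Sigma_{n,\tau})^{-1},
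\]
and that of the best linear estimator is $C(I+\gamma C)^{-1}$. Let $s_j$, $s_j'$ and $c_j$ be the ordered eigenvalues of $\Sigma_{m,\sigma}\preceq\Sigma_{n,\tau}\preceq C$. Then $s_j\le s_j'\le c_j$. Since $\gamma\ge\eta$,
\[
\delta_n(\gamma)=\sum_j\Big(\frac{c_j}{1+\gamma c_j}-\frac{s_j'}{1+\gamma s_j'}\Big)
\le\sum_j\frac{c_j-s_j}{(1+\gamma c_j)(1+\gamma s_j)}
\le\sum_j\frac{c_j-s_j}{(1+\eta c_j)(1+\eta s_j)}=\delta_m(\eta).
\]

For a process, apply this to its first $d$ coefficients in an orthonormal basis $(e_j)$ of $L^2[0,T]$, observed through $\int e_j\,dY$ for $j\le d$. By martingale convergence, the optimal errors tend to the full noncausal errors as $d\to\infty$. The same is true of the linear errors, since they are the optimal errors for a Gaussian input with the same covariance. This proves the first inequality in (\ref{eqn.sqrt}).

For a finite-energy input, the optimal causal error at SNR $\gamma$ is the average of the optimal noncausal errors over SNRs in $[0,\gamma]$~\cite{GSV}. Applying this to $S_n$ and to the Gaussian input gives
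\begin{equation}\label{eqn.average}
\Delta_n(\gamma)=\int_0^1\delta_n(u\gamma)\,du .
\end{equation}
The second inequality follows.

For sharpness, take a constant input $X_t=T^{-1/2}\xi$, where $\xi$ is bounded and has mean zero, variance one and third moment $\kappa\ne0$. The scalar minimum mean squared error of $\xi$ is $1-\gamma+(1-\kappa^2/2)\gamma^2+O(\gamma^3)$~\cite{GWSV}, and its linear error is $1/(1+\gamma)$. A normalized sum of $n$ copies has third moment $\kappa/\sqrt n$. With (\ref{eqn.average}), this gives, for fixed $n$,
\[
\delta_n(\gamma)=\frac{\kappa^2\gamma^2}{2n}+O(\gamma^3),\qquad \Delta_n(\gamma)=\frac{\kappa^2\gamma^2}{6n}+O(\gamma^3).
\]
Let $\eta\to0$ with $\gamma/\eta$ fixed. Both $\delta_n(\gamma)/\delta_m(\eta)$ and $\Delta_n(\gamma)/\Delta_m(\eta)$ tend to $(m/n)(\gamma/\eta)^2$, which exceeds one when $\gamma/\eta>\sqrt{n/m}$. \hfill$\blacksquare$

\section{Concluding remarks}\label{sec.conclusion}

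The relation between information and estimation enters Theorem~\ref{thm.clt} twice. It first turns a relative entropy over an unbounded horizon into a single conditional expectation, to which Hilbert space arguments apply. It then turns the question of whether a filter forgets the remote past into a bound on mutual information, which data processing settles. This is why no mixing condition and no local limit theorem are needed, and why feedback and jumps can be handled together.

Some questions remain open. We do not know whether Theorem~\ref{thm.wiener} holds without Assumption~\ref{ass.var}, although the limits in Theorem~\ref{thm.clt} do not need it. Positivity of the likelihood ratio is used to solve Cauchy's equation, so channels with a strict dead time are not covered. Finally, Theorem~\ref{thm.clt} gives no rate of convergence. Theorem~\ref{thm.sqrt} supplies a sharp finite-$n$ comparison only for the white Gaussian channel without feedback. Theorem~\ref{thm.stam} covers Poisson noise but concerns squared error, and we have no counterpart of it for the natural Poisson loss.

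\end{document}
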